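# Optimal Learning of a Dynamical System from a Population of Similar Systems: A Threshold at Two Extra Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linear system from one short trajectory, when one trajectory is also available from each of $N$ other systems drawn from the same unknown population. Our benchmark is the best estimator available to a user who knows the population exactly. Under Gaussian noise and inputs, we show that an estimator with no weights to tune matches the mean squared error of this benchmark up to $\mathrm{polylog}(N)/N$, provided that the auxiliary trajectories are two steps longer than that of the true system. This holds for every bounded population, stable or not. The threshold is sharp. If the true system has $n$ states and is observed for at most $n-3$ steps, then with only one extra step no estimator approaches the benchmark, however large $N$ is. We also show that the population itself is identifiable exactly when the auxiliary trajectories have at least $n$ steps. Finally, we give a data-dependent error estimate that is asymptotically exact and does not use the size of the differences between the models.

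**Index Terms:** System identification, transfer learning, empirical Bayes, fundamental limits.

## I. Introduction

A dynamical system must often be identified from fewer samples than it has states, while data from similar systems are plentiful. Xin, Ye, Chiu and Sundaram [1] analyze weighted least squares for this purpose. One of their motivating examples is an animal that is modeled using records from the rest of its herd. Their error bound contains a term proportional to the difference between the models, which more auxiliary data cannot remove, and choosing the weight from their computable bound requires prior knowledge of that difference. They ask for lower bounds and for an optimal estimator.

We address these questions for the herd, that is, for a true system and many auxiliary systems drawn from one population. Here optimality has an exact meaning. The most that auxiliary data could reveal is the distribution of the population, and a user who knew that distribution would report the posterior mean. This estimator is at least as accurate as every scheme for weighting, clustering or sharing representations. We ask which auxiliary experiments allow one to match it.

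Existing work on learning several linear systems retains a heterogeneity term [1], [2], imposes a shared basis or finitely many clusters [3]–[6], or learns a prior through a PAC-Bayes criterion [7]. Competing with an arbitrary unknown prior is the empirical Bayes problem of Robbins [8]. Nearly parametric rates are known when each parameter is observed directly in Gaussian noise [9]–[11]. These results rest on Tweedie's formula [12], which expresses the posterior mean through the density of the observations. That formula has also been applied to dynamic panels with a common autoregressive coefficient [13].

These arguments do not cover our problem. A short trajectory leaves most directions of the model unexcited, and its regressors depend on the unknown dynamics. In fact, we show that the density of such a trajectory does not determine the posterior mean.

Our contributions are the following, where $T_r$ and $T_p$ are the lengths of the true and auxiliary trajectories.

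- We find an identity that recovers the posterior mean from the density of trajectories of length $T_r+2$. It yields an excess error of $\mathrm{polylog}(N)/N$, which is optimal up to logarithms.
- We prove matching impossibility results. Apart from the single pair $(T_r,T_p)=(n-2,n-1)$, which we leave open, the benchmark is attainable if and only if $T_p\ge\min\{T_r+2,n\}$.
- We prove that the population is identifiable if and only if $T_p\ge n$, whatever the number of inputs. Thus the optimal estimator can be learned even when the population cannot.
- We provide a computable estimate of the identification error that is asymptotically exact.

To the best of our knowledge, the identity and both thresholds are new. Section II fixes notation, and Section III describes the problem and the algorithm. Section IV states the results, Section V works out an example, and Section VI concludes. The results of Section IV are proved in the appendix.

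## II. Mathematical Notation and Terminology

A prime denotes transposition, $e_i$ is the $i$-th coordinate vector, and $v(i)$ is the $i$-th entry of $v$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The standard Gaussian density in any dimension is $\varphi$, and $O(k)$ is the orthogonal group.

Positive constants $c$ and $C$ may change from line to line. The constant $c$ depends only on the dimensions $n,p$ and the lengths $T_r,T_p$. The constant $C$ may also depend on the radius $R$ introduced below.

## III. Problem Formulation and Algorithm

Consider systems of the form
$$x_{t+1}=Ax_t+Bu_t+w_t=\Theta z_t+w_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, $p\ge1$, $\Theta=[A\ \ B]$ and $z_t=(x_t,u_t)$. Put $d=n+p$. A *rollout* of length $T$ is the vector $\omega=(z_0,\dots,z_{T-1},x_T)$. A *population* is a probability measure on $\mathcal K=\{\Theta:\|\Theta\|_F\le R\}$, where $R>0$ is known and arbitrary.

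We observe one rollout $\bar\omega$ of length $T_r\ge1$ from the true system $\bar\Theta$. We also observe rollouts $\hat\omega^1,\dots,\hat\omega^N$ of length $T_p\ge1$, one from each of $N\ge3$ auxiliary systems.

**Assumption 1.** The $N+1$ systems are drawn independently from an unknown population $G$. All initial states, inputs and noises are standard Gaussian, independent of each other and of the systems.

Known noise and input covariances can be normalized by a change of coordinates. The initial state has the law of the noise if the system starts at rest and first runs for one step without input, as suggested in [1].

A rollout of system $\Theta$ has density $\varphi(\omega)L(\omega;\Theta)$, where
$$L(\omega;\Theta)=\exp\sum_{t=0}^{T-1}\Big(x_{t+1}'\Theta z_t-\tfrac12|\Theta z_t|^2\Big). \tag{2}$$
For a finite signed measure $\nu$ on $\mathcal K$ and a rollout of any length, define
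$$M_\nu(\omega)=\int L\,d\nu,\qquad U_\nu(\omega)=\int\Theta L\,d\nu,\qquad W_\nu(\omega)=\int\Theta'\Theta L\,d\nu .$$
A rollout from the population $G$ then has density $f_G=\varphi M_G$. The posterior mean and the posterior error matrix are
$$\Theta_G=U_G/M_G,\qquad \Sigma_G=W_G/M_G-\Theta_G'\Theta_G .$$

Given $G$, the auxiliary data are independent of $(\bar\Theta,\bar\omega)$. Hence every estimator $\tilde\Theta$ satisfies
$$\mathbb E\|\tilde\Theta-\bar\Theta\|_F^2=\underbrace{\mathbb E\|\Theta_G(\bar\omega)-\bar\Theta\|_F^2}_{\text{error with a known population}}+\underbrace{\mathbb E\|\tilde\Theta-\Theta_G(\bar\omega)\|_F^2}_{\text{regret}} .$$
We denote the regret by $\mathrm{Reg}(\tilde\Theta,G)$ and the minimax regret by $\mathcal R_N=\inf_{\tilde\Theta}\sup_G\mathrm{Reg}(\tilde\Theta,G)$.

Our algorithm fits the population by nonparametric maximum likelihood [14] and reports the resulting posterior mean:
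$$\hat G\in\arg\max_H\sum_{i=1}^N\log M_H(\hat\omega^i),\qquad \Theta_{EB}=\Theta_{\hat G}(\bar\omega). \tag{3}$$

**Remark 1.** The problem in (3) maximizes a continuous concave function over the weakly compact convex set of populations. The maximizer need not be unique, and our results hold for every measurable choice.

## IV. Analysis of the System Identification Error

### A. Data-independent Bounds

We start with the identity behind our upper bound. Given a rollout $\omega$, let $\omega^{z,y}=(z,(y,0),\omega)$ be the rollout obtained by inserting two steps in front of it, where $z\in\mathbb R^d$ and $y\in\mathbb R^n$.

**Proposition 1.** Let $g(z,y)=\log f_G(\omega^{z,y})$. Then
$$\Theta_G(\omega)=\nabla_y\nabla_z'\,g(0,0),\qquad \Sigma_G(\omega)=-I_d-\nabla_z\nabla_z'\,g(0,0)-\Theta_G(\omega)'\Theta_G(\omega).$$

The identity uses auxiliary rollouts that stay near the origin for two steps and then follow $\omega$. The first step probes the model in an arbitrary direction, including directions that $\omega$ never visits. The second step acts as a reset.

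**Theorem 1.** Let Assumption 1 hold, and suppose that either

(a) $T_p\ge T_r+2$, or

(b) $T_p\ge\max\{T_r,\,3(n+p)\}$.

Then
$$\frac1{CN}\le\mathcal R_N\le\sup_G\mathrm{Reg}(\Theta_{EB},G)\le\frac{C(\log N)^c}{N}.$$

**Remark 2. Interpretation of Theorem 1.** The differences between the systems create no error beyond what a user who knew $G$ would incur. If the population has clusters, a shared basis or any other structure, the estimator asymptotically gains everything that this structure offers, without being told about it. No stability is required, and condition (a) does not involve the dimension. For example, three-step auxiliary rollouts suffice to make optimal use of one transition of the true system. The constants do grow with the dimension, and we make no claim that the bound is polynomial in it.

The next result shows that the two extra steps are needed.

**Theorem 2.** Let Assumption 1 hold, and suppose that either

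(i) $T_p\le\min\{T_r,n-1\}$, or

(ii) $T_p=T_r+1\le n-2$.

Then there are populations $G_+,G_-$ and a number $\kappa>0$ such that, for every $N$ and every estimator,
$$\max_\pm\mathrm{Reg}(\tilde\Theta,G_\pm)\ge\kappa .$$
Both populations can be supported in any prescribed open ball in $\mathcal K$ centered at the origin. In case (i), and in case (ii) when $n\ge2T_r+6$, the center can be arbitrary.

**Remark 3. Interpretation of Theorem 2.** The obstruction occurs among arbitrarily similar systems. Case (i) includes the federated setting in which all systems supply rollouts of a common length below $n$. It is caused by rank deficiency, as is the failure of identification in static random coefficient models with common regressors [15]. Case (ii) is caused by the dynamics: the extra step probes the system only at a state that the system itself has produced.

We next determine when the population can be recovered.

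**Theorem 3.** Under Assumption 1, the law of a rollout of length $T_p$ determines every population if and only if $T_p\ge n$. In that case, $\sup_G\mathrm{Reg}(\Theta_{EB},G)\to0$ as $N\to\infty$, for every $T_r$.

Least squares needs $n+p$ steps to be defined for a single system, whereas $n$ steps determine the population. Combining the three theorems gives the following.

**Corollary 1.** If $(T_r,T_p)\ne(n-2,n-1)$, then
$$\mathcal R_N\to0\quad\Longleftrightarrow\quad T_p\ge\min\{T_r+2,\ n\}.$$
If $T_r\le n-3$, then $\mathcal R_N=N^{-1+o(1)}$ for $T_p\ge T_r+2$, and $\mathcal R_N$ is bounded away from zero otherwise.

When the auxiliary systems can be restarted, a real reset replaces one of the two steps. The extra transition then serves as a replicate, an idea used for empirical Bayes in [16]. This gives a bound with no explicit dependence on the dimension.

**Proposition 2.** Suppose that each auxiliary system supplies a rollout of length $T_r$ and, after a reset, a rollout of length one. Suppose that $G$ belongs to a known finite family $\mathcal G$ of populations, and let $\hat G$ maximize the likelihood of the auxiliary data over $\mathcal G$. Then
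$$\mathrm{Reg}(\Theta_{\hat G}(\bar\omega),G)\le\frac{14(1+6R^2)(1+\log|\mathcal G|)}{N}.$$

### B. Data-dependent Bound

The computable bound in [1, Theorem 2] takes a bound on the model difference as an input. In our setting, the error itself can be learned. Let
$$\mathcal E=\mathbb E\big[\|\Theta_{EB}-\bar\Theta\|_F^2\ \big|\ \bar\omega,\hat\omega^1,\dots,\hat\omega^N\big]$$
be the mean squared error given all the observed data.

**Theorem 4.** Under the conditions of Theorem 1, for every population $G$,
$$\mathbb E\big(\mathcal E-\operatorname{tr}\Sigma_{\hat G}(\bar\omega)\big)^2\le\frac{C(\log N)^c}{N}.$$

**Remark 4.** The quantity $\operatorname{tr}\Sigma_{\hat G}(\bar\omega)$ is computed from the data alone. It is asymptotically exact even when $T_r+2\le T_p<n$, in which case $\hat G$ need not converge to $G$.

## V. An Example to Illustrate Various Scenarios

The following example shows that the effect of the threshold can be arbitrarily large. Let $n=4$, $B=0$ and $T_r=1$, and identify $\mathbb R^4$ with the quaternions. Let $a$ be a uniformly distributed imaginary quaternion of modulus $\rho$, and take $R=2\rho$.

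Under $G_+$, let $Ax=ax$. Under $G_-$, let $Ax=xa$. In both cases $A/\rho$ is orthogonal and skew-symmetric. Conjugating $A$ by a rotation preserves each population, and conjugating it by a reflection exchanges them.

*Scenario 1: $T_p\ge3$.* Under $G_+$, the estimate $\operatorname{Im}(x_1x_0^{-1})$ of $a$ has mean squared error $3\,\mathbb E|x_0|^{-2}=3/2$. Multiplication by a quaternion $b$ has squared Frobenius norm $4|b|^2$, so the error with a known population is at most $6$. The same holds under $G_-$. By Theorem 1, the error of $\Theta_{EB}$ is at most $6+o(1)$ as $N\to\infty$, for every $\rho$.

*Scenario 2: $T_p\le2$.* Any three states are fixed by some reflection, so the auxiliary data have the same law under $G_+$ and $G_-$. Choose one of the two populations by a fair coin, and let $P$ project onto $\operatorname{span}(\bar x_0,\bar x_1)^\perp$. A reflection within that plane preserves the posterior and changes the sign of the skew-symmetric matrix $P\bar AP$. Its posterior mean is therefore zero, and every estimator has average error at least $\mathbb E\|P\bar AP\|_F^2$.

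As $\rho\to\infty$, the plane converges to the $\bar A$-invariant plane $\operatorname{span}(\bar x_0,\bar A\bar x_0)^\perp$. Thus, under one of the two populations, the error is at least $(2-o(1))\rho^2$, whatever the value of $N$.

*Scenario 3: weighted least squares.* Consider the unregularized estimator of [1], applied to the pooled auxiliary data with any weight $q>0$. It differs from the auxiliary least squares estimate $\Theta_{\rm aux}$ by a matrix of rank at most one. Let $r_\pm$ be the Frobenius distance from $\pm\bar\Theta-\Theta_{\rm aux}$ to the matrices of rank at most one. Then $r_++r_-$ is at least the distance from $2\bar\Theta$ to the matrices of rank at most two, which is $2\sqrt2\rho$. The two signs are equally likely given the auxiliary data. Hence the error is at least $2\rho^2$ for every $T_p$ and $N$, even if $q$ is chosen with knowledge of $\bar\Theta$.

## VI. Conclusion

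We showed that data from a population of similar systems can be as useful as exact knowledge of that population, up to a nearly parametric error. When the true system is observed for at most $n-3$ steps, this is possible exactly when the auxiliary rollouts are at least two steps longer. Recovering the population requires $n$ steps.

Several questions remain. We have not settled the pair $(T_r,T_p)=(n-2,n-1)$. When $T_p\ge n$ but neither condition of Theorem 1 holds, we have proved consistency without a rate. It would also be useful to treat unknown noise laws, and to find classes of populations for which the bound is polynomial in the dimension without resets.

## Appendix

### A. Proof of Proposition 1

From (2),
$$L(\omega^{z,y};\Theta)=\exp\big(y'\Theta z-\tfrac12|\Theta z|^2+x_0'Ay-\tfrac12|Ay|^2\big)\,L(\omega;\Theta).$$
The gradient of the exponent in $z$ vanishes at $(z,y)=(0,0)$. At that point, the function $m(z,y)=M_\nu(\omega^{z,y})$ therefore satisfies
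$$m=M_\nu(\omega),\quad\nabla_zm=0,\quad\nabla_y\nabla_z'm=U_\nu(\omega),\quad\nabla_z\nabla_z'm=-W_\nu(\omega). \tag{4}$$
For $\nu=G$, we have $g=\log m-(|z|^2+|y|^2)/2+\text{const}$, and the result follows. ∎

We will also use *zero padding*: inserting steps with $z=0$ in front of a rollout leaves $L$ unchanged and multiplies $\varphi$ by a constant.

### B. Intermediate Results

Let $D=dT_p+n$, and let $h^2(G,H)=\int(\sqrt{f_G}-\sqrt{f_H})^2$, where the integral is over rollouts of length $T_p$. As in [9], we first bound the Hellinger error and then convert it into regret. The first step is a standard entropy argument; compare [17].

**Lemma 1.** With probability at least $1-2/N$, we have $h^2(G,\hat G)\le C(\log N)^{D+1}/N$.

*Proof.* Given $\Theta\in\mathcal K$, a rollout is a centered Gaussian vector with covariance at most $CI$. Hence a ball $\Omega=\{|\omega|^2\le C\log N\}$ has probability at least $1-N^{-2}$ under every population. On $\Omega\times\mathcal K$, we have $|\log L|\le C_1\log N$ for a constant $C_1$.

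Truncating the exponential series at order $K=\lceil C\log N\rceil$ approximates $L$ there within $N^{-C_1-1}/4$. Each $M_H$ is thus approximated on $\Omega$, to this accuracy, by a polynomial of degree at most $2K$ that is bounded by $2N^{C_1}$. These polynomials lie in a space of dimension at most $(2K+1)^D$. Also, $M_H\ge N^{-C_1}$ on $\Omega$.

The volumetric covering bound now gives a set $\mathcal N$ of populations, with $\log|\mathcal N|\le C(\log N)^{D+1}$, such that each $H$ has a neighbor $H^\circ\in\mathcal N$ with $|f_H/f_{H^\circ}-1|\le1/N$ on $\Omega$. In particular, $h^2(H,H^\circ)\le\int|f_H-f_{H^\circ}|\le3/N$.

For fixed $H$,
$$\mathbb E\prod_{i=1}^N\sqrt{f_H(\hat\omega^i)/f_G(\hat\omega^i)}\le e^{-Nh^2(G,H)/2}. \tag{5}$$
By Markov's inequality and a union bound, with probability at least $1-2/N$ all auxiliary rollouts lie in $\Omega$ and every $H\in\mathcal N$ satisfies
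$$Nh^2(G,H)\le2\log(N|\mathcal N|)-\sum_i\log\frac{f_H(\hat\omega^i)}{f_G(\hat\omega^i)}.$$
For $H=\hat G^\circ$, the sum is at least $-1$, because $\hat G$ maximizes the likelihood. The triangle inequality finishes the proof. ∎

Identity (4) involves derivatives on a set of measure zero. The next lemma controls them by an integral.

**Lemma 2.** Let $J$ be a nonzero real polynomial on $\mathbb R^D$. Let $Q$ be the real cube of half-width $r\le1$ centered at $\omega_0$. Suppose that $F$ is entire, real on $\mathbb R^D$, and bounded by one on the complex polydisc of radius $4r$ about $\omega_0$. If $\int_QJ^2F^2\le\eta^2$ with $\eta>0$, then
$$|\partial^\alpha F(\omega_0)|\le C_J\big(r^{-1}\log(e+1/\eta)\big)^{c_J}\eta\qquad(|\alpha|\le2),$$
where $C_J$ and $c_J$ depend only on $J$ and $D$.

*Proof.* Let $P$ be the Taylor polynomial of $F$ at $\omega_0$ of degree $K=\max\{1,\lceil\log_2(1/\eta)\rceil\}$. Cauchy's estimate on complex lines through $\omega_0$ bounds the homogeneous part of degree $j$ by $2^{-j}$ on the polydisc of radius $2r$. Hence $|F-P|\le\eta$ there.

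Put $\mu=\max_Q|P|$. By Lemma 5, $|\partial_iP|\le K^2\mu/r$ on $Q$. Therefore $|P|\ge\mu/2$ on a subcube $Q_1$ of side $s=r/(2DK^2)$.

Let $k=\deg J$. The coefficients of $J$ of degree $k$ do not change under translation. Rescaling $Q_1$ to the unit cube and using equivalence of norms on polynomials gives $\int_{Q_1}J^2\ge s^{2k+D}/C_J$. Since $|F|\ge\mu/2-\eta$ on $Q_1$, we obtain
$$\mu\le2\eta+2\sqrt{C_J}\,s^{-k-D/2}\eta .$$
Finally, bound the derivatives of $P$ by Lemma 5 and those of $F-P$ by Cauchy's estimate. ∎

**Lemma 3.** Suppose that (a) or (b) holds. If $h(G,H)\le\varepsilon\le1/e$, then
$$\int\big(\|\Theta_G-\Theta_H\|_F^2+\|\Sigma_G-\Sigma_H\|_F^2\big)f_G\le C\varepsilon^2\log^c(1/\varepsilon),$$
where the integral is over rollouts of length $T_r$.

*Proof.* Put $\nu=G-H$, $M=M_G+M_H$, $\ell=\log(1/\varepsilon)$ and $r=1/\ell$. Fix a constant $a$, on which $C$ may depend.

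*Step 1: pointwise bounds.* Let $\omega_0\in\mathbb R^D$ satisfy $|\omega_0|\le a\sqrt\ell$. The functions $\log L$ and $\log\varphi$ are quadratic in $\omega$ with bounded coefficients, so they vary by at most $C$ on the polydisc of radius $4r$ about $\omega_0$. Thus $F=M_\nu/(CM(\omega_0))$ is bounded by one on that polydisc. Moreover, $M$ and $\varphi$ vary by bounded factors on the real cube $Q$ of half-width $r$.

Since $\int\varphi M_\nu^2/M\le2h^2(G,H)$, it follows that
$$\int_QF^2\le\eta^2:=\frac{C\varepsilon^2}{\varphi(\omega_0)M(\omega_0)}.$$
We have $\varphi M=f_G+f_H\le2$, so we may assume that $\eta\ge\varepsilon$. Lemma 2 with $J=1$ gives
$$|\partial^\alpha M_\nu(\omega_0)|^2\le C\ell^c\varepsilon^2\,\frac{M(\omega_0)}{\varphi(\omega_0)}\qquad(|\alpha|\le2). \tag{6}$$

*Step 2: posterior moments.* We claim that, for rollouts of length $T_r$ with $|\omega|\le a\sqrt\ell$,
$$|M_\nu|^2+\|U_\nu\|_F^2+\|W_\nu\|_F^2\le C\ell^c\varepsilon^2M/\varphi. \tag{7}$$
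Under (a), this follows from (4), (6) and zero padding.

Under (b), zero padding reduces the claim to rollouts of length $T_p$. Write
$$\log L=\langle S,\Theta\rangle-\tfrac12\langle V,\Theta'\Theta\rangle,\qquad S=\sum_tx_{t+1}z_t',\quad V=\sum_tz_tz_t'.$$
Let $\Gamma(\omega)$ be the Jacobian of $\omega\mapsto(S,V)$, where $V$ ranges over symmetric matrices.

Consider the rollout with $z_{3j-3}=e_j$ for $j=1,\dots,d$ and all other entries zero. Varying $x_{3j-2}$ in direction $y$ changes $(S,V)$ by $(ye_j',0)$ to first order. Varying $z_{3j-3}$ in direction $\zeta$ changes $V$ by $\zeta e_j'+e_j\zeta'$. Hence $\Gamma$ is surjective at this rollout, and $J=\det(\Gamma\Gamma')$ is a nonzero polynomial.

For a fixed direction $E=(E_1,E_2)$, the polynomial vector field $v=\Gamma'\operatorname{adj}(\Gamma\Gamma')E$ satisfies $\Gamma v=JE$. Consequently,
$$v'\nabla M_\nu=JF_E,\qquad F_E=\langle E_1,U_\nu\rangle-\tfrac12\langle E_2,W_\nu\rangle .$$
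Apply (6) throughout $Q$, with a larger $a$, and use $|v|\le C\ell^c$. This shows that $F=F_E/(CM(\omega_0))$ satisfies the hypotheses of Lemma 2 with $\eta^2=C\ell^c\varepsilon^2/(\varphi M)(\omega_0)$. Letting $E$ range over a basis proves (7).

*Step 3: integration.* We have
$$\Theta_G-\Theta_H=\frac{U_\nu-\Theta_HM_\nu}{M_G}=\frac{U_\nu-\Theta_GM_\nu}{M_H}.$$
One of the two denominators is at least $M/2$. Thus (7) gives $f_G\|\Theta_G-\Theta_H\|_F^2\le C\ell^c\varepsilon^2$ on the ball $|\omega|\le a\sqrt\ell$. The same argument applies to $W_G/M_G-W_H/M_H$, and hence to $\Sigma_G-\Sigma_H$.

The ball has volume at most $C\ell^c$. For a large enough constant $a$, its complement has probability at most $C\varepsilon^2$. All posterior moments are bounded, so the result follows. ∎

**Lemma 4.** Let $\nu$ be a finite signed measure on $\mathcal K$ with $M_\nu=0$ on all rollouts of length $T_p$. Suppose that $M_\nu(\omega_*)=0$ and $U_\nu(\omega_*)\ne0$ for some rollout $\omega_*$ of length $T_r$. Then the lower bound of Theorem 2 holds for two populations supported in $\operatorname{supp}\nu$.

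*Proof.* Since $\nu(\mathcal K)=M_\nu(0)=0$, the measures $G_\pm=(|\nu|\pm\nu)/|\nu|(\mathcal K)$ are populations. They give the same law to the auxiliary data. Their posterior means differ at $\omega_*$, and hence on a neighborhood of it. Conditioning on the auxiliary data, every estimator satisfies
$$\frac12\sum_\pm\mathrm{Reg}(\tilde\Theta,G_\pm)\ge\frac14\int\min\{f_{G_+},f_{G_-}\}\,\|\Theta_{G_+}-\Theta_{G_-}\|_F^2 .$$
The right side is positive and does not depend on $N$. ∎

### C. Proofs of Theorems 1 and 4

Apply Lemma 3 with $H=\hat G$ and $\varepsilon^2=C(\log N)^{D+1}/N$, on the event of Lemma 1. If $\varepsilon>1/e$, the desired bounds hold after enlarging $C$. The complementary event contributes at most $C/N$. Since $\bar\omega$ is independent of $\hat G$,
$$\mathbb E\|\Theta_{EB}-\Theta_G(\bar\omega)\|_F^2+\mathbb E\|\Sigma_{\hat G}(\bar\omega)-\Sigma_G(\bar\omega)\|_F^2\le C(\log N)^c/N .$$
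This proves the upper bound in Theorem 1. It also proves Theorem 4, because
$$\mathcal E=\operatorname{tr}\Sigma_G(\bar\omega)+\|\Theta_{EB}-\Theta_G(\bar\omega)\|_F^2$$
and the last term is at most $4R^2$.

For the lower bound, take the point masses at $0$ and at a matrix $\Theta_1$ with $\|\Theta_1\|_F^2=\min\{R^2,(NT_p+T_r)^{-1}\}$. For a point mass, regret equals mean squared error. The Kullback–Leibler divergence of the first law of the data from the second is $(NT_p+T_r)\|\Theta_1\|_F^2/2\le1/2$. Le Cam's two-point bound gives $\mathcal R_N\ge1/(CN)$. ∎

### D. Proof of Theorem 2

We construct measures that satisfy Lemma 4.

*Case (i).* Put $k=T_p+1\le n$, and consider Cayley's operator $\mathcal D=\det(\partial/\partial A_{ij})_{i,j\le k}$. For a rollout of length $T_p$, the likelihood is a function of $Y=\Theta Z$, where $Z=[z_0\ \cdots\ z_{T_p-1}]$. On such functions,
$$\frac{\partial}{\partial A_{ij}}=\sum_{t=1}^{T_p}Z_{jt}\frac{\partial}{\partial Y_{it}} .$$
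This matrix of commuting operators factors through dimension $T_p<k$. Hence $\mathcal DL=0$.

Now take $x_t=e_{t+1}$ for $0\le t\le T_p$, with zero inputs. Then
$$A_{1k}L=A_{1k}\prod_{j<k}\exp\big(A_{j+1,j}-\tfrac12|Ae_j|^2\big).$$
The operator $\mathcal D$ differentiates once in each of the first $k$ columns. At $\Theta=0$, it therefore gives $\det[e_2,\dots,e_k,e_1]=\pm1$. So the analytic function $\mathcal D(A_{1k}L)$ does not vanish identically on any ball.

Choose a smooth $\psi$, compactly supported in the prescribed ball, with $\int\psi\,\mathcal D(A_{1k}L)\,d\Theta\ne0$. Integration by parts shows that $\nu=(\mathcal D\psi)\,d\Theta$ satisfies Lemma 4. Here $\omega_*$ is the rollout above, padded with zeros to length $T_r$.

*Case (ii): a multilinear coefficient.* Put $T=T_r$ and $k=T+3\le n$. An orthogonal matrix $Q$ acts on systems by $Q\cdot\Theta=[QAQ'\ \ QB]$, and on rollouts by multiplying every state by $Q$. Then
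$$L(Q\cdot\omega;Q\cdot\Theta)=L(\omega;\Theta). \tag{8}$$
A rollout of length $T_p$ contains $k-1$ states. In contrast, for a rollout $\omega$ of length $T$, the function $y'Av\,L(\omega;\Theta)$ involves the $k$ vectors $x_0,\dots,x_T,v,y$. We extract its part that is linear in each of them.

If $T$ is odd, set the inputs to zero and list the vectors as $(\xi_1,\dots,\xi_k)=(x_0,\dots,x_T,v,y)$. The terms $|Ax_t|^2$ in (2) cannot contribute, and the path $0,1,\dots,T$ has a unique perfect matching. The multilinear part is therefore
$$\Pi(\Theta;\xi)=\prod_{i=1}^{k/2}\xi_{2i}'A\xi_{2i-1}.$$

If $T$ is even, set $u_{T-1}=se_1$, set the other inputs to zero, and also take the coefficient of $s$. With $b=Be_1$, the part of $\log L$ that is linear in $s$ is $s(b'x_T-b'Ax_{T-1})$. The second term cannot contribute, because it leaves $x_T$ without a partner. Listing the vectors as $(x_0,\dots,x_{T-1},v,y,x_T)$, we obtain
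$$\Pi(\Theta;\xi)=(b'\xi_k)\prod_{i=1}^{(k-1)/2}\xi_{2i}'A\xi_{2i-1}.$$

In both cases, if $\int\Pi\,d\nu\not\equiv0$, then $U_\nu\not\equiv0$ at length $T$. Also, if $M_\nu\equiv0$ at length $T_p$, then $M_\nu\equiv0$ at length $T$ by zero padding. It thus suffices to find $\nu$ with $M_\nu\equiv0$ at length $T_p$ and $\int\Pi\,d\nu\not\equiv0$.

For $\delta>0$, let $\Theta_*$ have $A=\delta\sum_{i\le k/2}e_{2i}e_{2i-1}'$ and $B=\delta e_ke_1'$. Then
$$\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\,\Pi(\Theta_*;e_{\pi(1)},\dots,e_{\pi(k)})=\lfloor k/2\rfloor!\;\delta^{\lceil k/2\rceil}\ne0, \tag{9}$$
since only permutations of the ordered pairs $(2i-1,2i)$ contribute, and these are even.

*Case (ii): balls about the origin.* Let $O(k)$ act on the first $k$ coordinates. Let $\nu$ be the image of the signed measure $\det(Q)\,dQ$ under $Q\mapsto Q\cdot\Theta_*$, where $dQ$ is Haar probability measure. For small $\delta$, its support lies in the prescribed ball.

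By (8), $M_\nu(Q\cdot\omega)=\det(Q)M_\nu(\omega)$. Any $k-1$ states are fixed by a reflection in $O(k)$. Hence $M_\nu\equiv0$ at length $T_p$.

By (9), the antisymmetrization of $\Pi(\Theta_*;\xi)$ is a nonzero multiple of the determinant formed from the first $k$ coordinates of $\xi_1,\dots,\xi_k$. Replacing $\Theta_*$ by $Q\cdot\Theta_*$ multiplies it by $\det Q$. The antisymmetrization of $\int\Pi\,d\nu$ is therefore that same nonzero multiple, as required.

*Case (ii): arbitrary balls when $n\ge2k$.* We use a Pfaffian operator, a tool familiar from integral geometry [18]. Let $\mathcal L_{ij}=-\mathcal L_{ji}$ generate rotations in the coordinate plane $(i,j)$, and define
$$\mathcal P=\sum_{\sigma\in S_{2k}}\operatorname{sgn}(\sigma)\,\mathcal L_{\sigma(1)\sigma(2)}\cdots\mathcal L_{\sigma(2k-1)\sigma(2k)} .$$
The factors in each product commute. Write $\mathcal P^\Theta$ and $\mathcal P^\xi$ for its actions on systems and on lists of vectors. On functions invariant under simultaneous rotation, such as $L$ and $\Pi$, we have $\mathcal P^\Theta=(-1)^k\mathcal P^\xi$.

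On functions of $m$ vectors,
$$\mathcal P^\xi=2^k\sum_{a_1,\dots,a_k\le m}\ \sum_{\sigma\in S_{2k}}\operatorname{sgn}(\sigma)\prod_{l=1}^k\xi_{a_l}(\sigma(2l-1))\,\frac{\partial}{\partial\xi_{a_l}(\sigma(2l))}.$$
If $a_l=a_{l'}$ with $l\ne l'$, the inner sum vanishes, as one sees by exchanging $\sigma(2l-1)$ and $\sigma(2l'-1)$. Thus $\mathcal P^\xi=0$ when $m<k$, and so $\mathcal P^\Theta L=0$ at length $T_p$.

For $m=k$, the value of $\mathcal P^\xi\Pi$ at $\Theta_*$ and $\xi_l=e_{k+l}$ is $\pm2^kk!$ times (9). For these vectors, $\mathcal P^\Theta\Pi$ is therefore a nonzero polynomial in $\Theta$. Choose a smooth $\psi$, compactly supported in the prescribed ball, with $\int\psi\,\mathcal P^\Theta\Pi\,d\Theta\ne0$. Let $\nu$ have density $(\mathcal P^\Theta)^*\psi$, where $*$ denotes the formal adjoint. It has both required properties. ∎

### E. Proof of Theorem 3

If $T_p<n$, the construction in case (i) above gives two distinct populations with the same rollout law.

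For the converse, it suffices by zero padding to take $T_p=n$. Suppose that $\nu=G-H$ satisfies $M_\nu\equiv0$, and put $\phi(\omega,\Theta)=-\log L(\omega;\Theta)$. This function is homogeneous of degree two in $\omega$, so $\int e^{-\lambda\phi(\omega,\Theta)}d\nu=0$ for all $\lambda>0$. By uniqueness of Laplace transforms, the image of $\nu$ under $\phi(\omega,\cdot)$ is zero for every $\omega$.

We verify the hypotheses of Lemma 6 on the ball $\mathcal U=\{\|\Theta\|_F<R+1\}$. The parameters are $(z_0,\dots,z_{n-1})$, and $x_n$ is held fixed. With the convention $z_{-1}=0$,
$$\nabla_{z_t}\phi=-\Theta'x_{t+1}+\Theta'\Theta z_t-(\Theta z_{t-1},0),\qquad\nabla_\Theta\phi=\sum_t(\Theta z_t-x_{t+1})z_t' .$$
Take zero inputs, $x_0=e_1$, and $x_t=s^te_t$ for $1\le t\le n$. As $s\to\infty$,
$$-s^{-t-1}\nabla_{z_t}\phi=\Theta'e_{t+1}+O(1/s)\qquad(0\le t<n)$$
in the $C^1$ norm on $\mathcal U$. After this rescaling, the map $\Theta\mapsto(\nabla_{z_t}\phi)_{t<n}$ is a small $C^1$ perturbation of transposition on a convex set. For large $s$, it is therefore an injective immersion.

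Also, $\nabla_\Theta\phi=-x_nz_{n-1}'+O(s^{2n-2})$, and the first term has norm $s^{2n-1}$. So $\nabla_\Theta\phi\ne0$ on $\mathcal U$. Both properties persist for nearby parameters, and Lemma 6 gives $\nu=0$.

It remains to prove consistency. By Scheffé's lemma, $h(G,H)$ and $\int\|\Theta_G-\Theta_H\|_F^2f_G$ are continuous on the weakly compact set of pairs of populations. We have just shown that the second vanishes wherever the first does. By compactness, the second tends to zero uniformly as the first does. Lemma 1 completes the proof. ∎

### F. Proof of Proposition 2

Write an auxiliary record as $(\omega,z,y)$, where $y=\Theta z+w$ is the transition after the reset. Fix $H\in\mathcal G$, and let $h$ now denote the Hellinger distance between the laws of a record under $G$ and $H$. Put
$$\Delta=\Theta_G(\omega)-\Theta_H(\omega),\qquad r=\mathbb E_G\|\Delta\|_F^2,\qquad Y=\langle\Delta,\,yz'-\Theta_H(\omega)\rangle .$$
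Since $\mathbb E[yz'\mid\Theta,\omega]=\Theta$, we have $\mathbb E_GY=r$ and $\mathbb E_HY=0$.

Given $(\Theta,\omega)$, the squared mean of $Y$ is at most $4R^2\|\Delta\|_F^2$ and its variance is at most $(1+2R^2)\|\Delta\|_F^2$. Moreover, $\mathbb E_H\|\Delta\|_F^2\le2r+8R^2h^2$. With $\beta=1+6R^2$, the Cauchy–Schwarz inequality gives
$$r^2\le2h^2\big(\mathbb E_GY^2+\mathbb E_HY^2\big)\le6\beta h^2r+4\beta^2h^4 .$$
Hence $r\le7\beta h^2$.

Inequality (5), applied to records, and a union bound give $\Pr(h^2(G,\hat G)>t)\le|\mathcal G|e^{-Nt/2}$. Thus $\mathbb E\,h^2(G,\hat G)\le2(1+\log|\mathcal G|)/N$, which proves the claim. ∎

### G. Auxiliary Results

**Lemma 5** (A. A. Markov's inequality). A real polynomial $P$ of degree at most $K$ satisfies $\max|dP/dt|\le(K^2/r)\max|P|$ on any interval of length $2r$.

**Lemma 6** (support theorem for analytic Radon transforms). Let $\mathcal O,\mathcal U\subset\mathbb R^m$ be nonempty open sets, with $m\ge2$, and let $\phi$ be real analytic on $\mathcal O\times\mathcal U$. Suppose that $\nabla_\theta\phi\ne0$ everywhere, and that $\theta\mapsto\nabla_\zeta\phi(\zeta,\theta)$ is an injective immersion for each $\zeta\in\mathcal O$. If a compactly supported finite signed measure $\nu$ on $\mathcal U$ has zero image under $\phi(\zeta,\cdot)$ for every $\zeta\in\mathcal O$, then $\nu=0$.

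This lemma combines two known theorems, by the method of Boman and Quinto [19]. The hypotheses say that integration over the level sets of $\phi(\zeta,\cdot)$ is an analytic double fibration transform that satisfies the Bolker condition and annihilates $\nu$. By the analytic regularity theorem for such transforms [20], no covector $(\theta,\nabla_\theta\phi(\zeta,\theta))$ belongs to the analytic wave front set of $\nu$. By [21, Theorem 8.5.6], this covector does belong to that set if $\theta$ minimizes $\phi(\zeta,\cdot)$ over $\operatorname{supp}\nu$. The support is therefore empty. We use Lemma 6 only for the sufficiency part of Theorem 3.
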